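\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Microscopic equilibria of randomized differentiation\\ and the failure of bulk universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized derivative of a polynomial with real roots is obtained by multiplying the terms of the Leibniz formula by i.i.d.\ positive weights. Galligo and Najnudel proved that for Gamma weights, iterating this operation gives the same macroscopic root distribution as ordinary differentiation. We study the roots at the scale of their spacing, for any non-constant law $\nu$ of the weights with mean one and finite moments of all orders. We construct a family of translation invariant point processes, indexed by $\nu$ and by a complex slope. Each is the unique equilibrium of the dynamics with its slope, and attracts every initial state with that slope. They are the bulk limits of the roots after a number of steps proportional to the degree, for any real initial roots with a limiting distribution. These limits are not universal. Their large scale fluctuations depend only on the variance of $\nu$, but for a given slope the point process determines all the moments of $\nu$. It is a $\mathrm{Sine}_\beta$ process if and only if $\nu$ is a Gamma law, and the Gamma laws are the only ones for which, up to dilation, it does not depend on the slope.
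\end{abstract}

\section{Introduction}

Let $P$ be a monic polynomial with real roots $x_1,\dots,x_n$, and let $\gamma_1,\dots,\gamma_n$ be independent positive variables with law $\nu$. The randomized derivative of $P$ is
$$\sum_{j=1}^n\gamma_j\prod_{k\neq j}(z-x_k).$$
Its roots interlace with those of $P$. When $\nu$ is a Gamma law of shape $\beta/2$, iteration gives the $\beta$-corners process. For $\beta=1,2$, this is the process of the eigenvalues of the successive minors of an invariant random matrix. Galligo and Najnudel \cite{GN} proved that after $\lfloor\tau n\rfloor$ steps, the empirical measure of the roots has the same limit $\mu_{[\tau]}$ as for the ordinary derivative, whatever the value of $\beta$. So the noise leaves no macroscopic trace. We ask what trace it leaves at the scale of the spacing between roots.

\subsection{Earlier results on local statistics}

Ordinary differentiation tends to make real zeros equally spaced: see Farmer and Rhoades \cite{FR}, and Pemantle and Subramanian \cite{PS} for an entire function with Poisson zeros. For exponential weights ($\beta=2$), Metcalfe \cite{Met} obtained the sine process in the bulk, for general initial roots.

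The closest work is that of Najnudel and Vir\'ag \cite{NV}. They defined the dynamics on infinite configurations, for any square-integrable i.i.d.\ weights. For Gamma weights, they proved that the $\mathrm{Sine}_\beta$ process of Valk\'o and Vir\'ag \cite{VV} is invariant, and that the resulting bead process is the bulk limit of the Hermite $\beta$-corners process. Huang \cite{Hua} found the same limit for minors of Wigner matrices, whose weights are asymptotically Gamma distributed. For recent work on the edge of the $\beta$-corners process, see \cite{BX,HXX}.

Other laws of the weights are allowed in \cite{NV} and in \cite[Remark 2]{GNV1}, but they come with no matrix model and no explicit density. To our knowledge, no invariant measure and no local limit was known for them.

\subsection{General weights}

Experience with random matrices suggests that only the variance $\sigma^2$ of the weights should matter, and that the local limit should be $\mathrm{Sine}_\beta$ with $\beta=2/\sigma^2$. We show that a local limit exists, and that this guess is wrong for every law in our class except the Gamma laws.

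We assume that the weights are positive and non-constant, with mean one and finite moments of all orders. The dynamics conserves a complex number, the slope, which encodes the density of the roots and the field created by distant roots. Theorem \ref{th1} gives one equilibrium for each slope, and shows that it attracts all states of this slope. Theorem \ref{th2} identifies these equilibria as the bulk limits for polynomials. Theorem \ref{th3} describes what they retain of $\nu$. Their large scale fluctuations are those of $\mathrm{Sine}_{2/\sigma^2}$, but their law at a given slope determines all the moments of $\nu$. In particular, bounded weights already give an infinite-dimensional family of distinct point processes. Moreover, for semicircular initial data and weights which are not Gamma, the normalized local statistics vary along the bulk.

The situation can be compared with that of queues in series, where fixed points exist for general service times although they are not explicit \cite{MP}. We have no formula for the correlation functions of the new processes, and we do not treat edges or heavy-tailed weights.

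\subsection{Method}

Several ideas come from the study of Dyson Brownian motion: local laws along characteristics \cite{HL}, coupling through the noise and interpolation of initial data \cite{BEYY,LSY}, Stieltjes transforms of the linearized flow \cite{Bou}, and the use of a mesoscopic Gaussian shift to work at a fixed point of the spectrum \cite{BEYY}. The monotonicity of one step for fixed weights is proved in \cite[Theorem 2.1]{GNV2}.

Here there is no reference equilibrium to compare with, and no a priori level repulsion. We use instead a variance of the linearized flow, weighted by a Poisson kernel, which decreases along a single characteristic (Lemma \ref{contraction}). The failure of universality is then read from the large scale expansion of the equations expressing stationarity.

The results are stated in Section \ref{setting}. Section \ref{local} contains a local law, and Sections \ref{coupling} to \ref{memory} contain the proofs of the theorems.

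\subsection*{Notation}

We write $\HH$ and $\HH^-$ for the open upper and lower half-planes, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The constants $C$, and those implied by $\cO$, may depend on $\nu$, on a compact set of slopes, and on fixed parameters and test functions. They never depend on the initial state. An event holds \emph{with overwhelming probability} (w.o.p.) in $N$ if its complement has probability $\cO(N^{-D})$ for every $D$.

\section{The main setting}\label{setting}

A law $\nu$ on $(0,\infty)$ is \emph{admissible} if it has mean $1$, variance $\sigma^2>0$ and finite moments of all orders. We denote by $\Gamma_\beta$ the Gamma law with shape $\beta/2$ and mean $1$. Its variance is $2/\beta$. Starting from a polynomial $P_{n,0}$ of degree $n$ with real roots, let $P_{n,k}$ be the $k$-th randomized derivative, with independent weights at each step, and let $(\lambda^{(n,k)}_j)_j$ be its roots. For $\nu=\Gamma_\beta$, the normalized weights are Dirichlet distributed, so these are the roots studied in \cite{GN}.

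To treat finite and infinite configurations together, we use logarithmic derivatives. A \emph{state} is a function
\begin{equation}\label{state}
m(z)=b+\sum_j\Big(\frac1{z-x_j}+\frac{x_j}{1+x_j^2}\Big),\qquad b,x_j\in\R,\qquad\sum_j\frac1{1+x_j^2}<\infty .
\end{equation}
We have $m=F'/F$ for a real entire function $F$, unique up to a real factor, and we call the $x_j$ the \emph{roots} of $m$. States carry the topology of locally uniform convergence on $\HH$. By Stieltjes inversion, it implies vague convergence of the measures $\sum_j\delta_{x_j}$. We say that $m$ has \emph{slope} $s\in\HH^-$ if $m(i\eta)\to s$ as $\eta\to\infty$. Such a state is determined by its roots and its slope.

One step of the dynamics replaces $F$ by $FG$, and $m$ by $\tilde m$, where
\begin{equation}\label{step}
G(z)=m(z)+\sum_j\frac{\gamma_j-1}{z-x_j},\qquad\tilde m=m+\frac{G'}{G}.
\end{equation}
Constant states are left unchanged. If $F$ is a polynomial, $FG$ is its randomized derivative. We denote the resulting Markov chain by $(m_t)_{t\geq0}$.

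\begin{proposition}\label{basic}
(i) Almost surely, $\tilde m$ is a state, and $|\tilde m(z)-m(z)|\leq1/\im z$ on $\HH$. In particular the slope is conserved. If the $x_j$ are labelled in nondecreasing order, the roots of $\tilde m$ can be labelled so that $x_j\leq y_j\leq x_{j+1}$, with at most one more root beyond each end of the configuration.

(ii) If states $m^{(n)}$ converge to a non-constant state $m$, then $\tilde m^{(n)}\to\tilde m$ in law.

(iii) Suppose that, as $R\to\infty$, $\#\{j:|x_j|\leq R\}/(2R)\to\rho>0$ and $\sum_{1\leq|x_j|\leq R}1/x_j$ converges. Then for $h\in\R$,
$$m(z)=h+\lim_{R\to\infty}\sum_{|x_j|\leq R}\frac1{z-x_j}$$
is a state of slope $h-i\pi\rho$.
\end{proposition}

\begin{proof}
The series $\sum(\gamma_j-1)x_j/(1+x_j^2)$ and $\sum\gamma_j/(1+x_j^2)$ converge almost surely. Hence $G$ has the form \eqref{state} with residues $\gamma_j$. It maps $\HH$ to $\HH^-$, and decreases from $+\infty$ to $-\infty$ between consecutive poles. This gives the interlacing. By the exponential representation of Herglotz functions, $G'/G$ is the sum of the terms $1/(z-y)$ and $-1/(z-x)$ over the zeros $y$ and poles $x$ of $G$, grouped in adjacent pairs. So $\tilde m$ is a state. Finally $|G'|\leq\sum\gamma_j|z-x_j|^{-2}=|\im G|/\im z$.

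In (ii), the measures $\sum_j\delta_{x_j}/(1+x_j^2)$ converge vaguely, and so do their masses $|\im m^{(n)}(i)|$. They are therefore tight. Giving the same weights to corresponding roots, the functions $G^{(n)}$ converge locally uniformly in probability to $G$, which has no zero in $\HH$. Part (iii) follows by Abel summation in the real and imaginary parts of $m(i\eta)$.
\end{proof}

Part (iii) applies to lattices, and almost surely to the Poisson process. For simple roots as in (iii), the new roots are the solutions of $\sum\gamma_j/(x_j-z)=h$, the sum being a principal value. This is the chain of \cite{NV}.

\begin{theorem}\label{th1}
Let $\nu$ be admissible and $s\in\HH^-$. There is a probability measure $\Pi_{\nu,s}$ on the states of slope $s$ such that, for every initial state of slope $s$, $m_t$ converges in law to $\Pi_{\nu,s}$ as $t\to\infty$. It is the unique invariant law carried by the states of slope $s$. Under $\Pi_{\nu,s}$, the roots form a simple, translation invariant point process of intensity $|\im s|/\pi$.
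\end{theorem}

We denote the law of this point process by $\Xi_{\nu,s}$. Multiplying $s$ by a positive number only dilates it.

For a probability measure $\mu$ on $\R$, let $S_\mu(w)=\int(w-x)^{-1}d\mu(x)$. We say that $E\in\R$ is in the \emph{bulk} at time $\tau\in(0,1)$ if
\begin{equation}\label{bulk}
w-\frac{\tau}{S_\mu(w)}=E\quad\text{for some }w\in\HH .
\end{equation}
This is the subordination equation for free convolution powers. The bulk carries the absolutely continuous part of $\mu_{[\tau]}$, whose density at $E$ is $|\im S_\mu(w)|/(\pi(1-\tau))$; see \cite{HK,HWH}. We will only use \eqref{bulk}.

\begin{theorem}\label{th2}
Let $\nu$ be admissible. Suppose that the roots of $P_{n,0}$ are real and deterministic, and that their empirical measure converges to a probability measure $\mu$. Let $k_n/n\to\tau\in(0,1)$ and $E_n\to E$, where $E$ satisfies \eqref{bulk}, and put $s=S_\mu(w)$. Then for each $\ell\geq0$, the point processes
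$$\sum_j\delta_{n(\lambda_j^{(n,k_n+t)}-E_n)},\qquad0\leq t\leq\ell,$$
converge jointly in law to the roots of $m_0,\dots,m_\ell$, where $m_0$ has law $\Pi_{\nu,s}$.
\end{theorem}

\begin{theorem}\label{th3}
Let $\nu,\nu'$ be admissible and $s\in\HH^-$.

(i) Under $\Pi_{\nu,s}$, the finite-dimensional distributions of $(R(m(Rw)-s))_{w\in\HH}$ converge, as $R\to\infty$, to those of a centered complex Gaussian field $W$ with
$$\E[W(w)W(w')]=0,\qquad\E[W(w)\overline{W(w')}]=-\frac{\sigma^2}{(w-\overline{w'})^2}.$$

(ii) If $\Xi_{\nu,s}=\Xi_{\nu',s}$, then $\nu$ and $\nu'$ have the same moments.

(iii) $\Xi_{\nu,s}$ is a dilation of $\mathrm{Sine}_\beta$ if and only if $\nu=\Gamma_\beta$.

(iv) $\Xi_{\nu,h-i\pi}$ is independent of $h\in\R$ if and only if $\nu$ is a Gamma law.
\end{theorem}

For the standard semicircle law $\mu$, the point $E=2\sqrt{1-\tau}\cos\phi$ has slope $\sqrt{1-\tau}\,e^{-i\phi}$, $0<\phi<\pi$. So by (iv), the bulk limit, rescaled to unit intensity, is the same at all points only for Gamma weights.

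Theorems \ref{th1} and \ref{th2} come from a single statement, in which the number of steps may grow arbitrarily slowly. Fix $\kappa\in(0,1/2]$. A state is \emph{$(N,s)$-regular} if
$$|m(N/s)-s|\leq\kappa^{-1}N^{-3/4},\qquad|1+Nm'(N/s)/s^2|\geq\kappa .$$

\begin{theorem}\label{th4}
Let $\nu$ be admissible, $N_n\to\infty$ and $s_n\to s\in\HH^-$. If $m^{(n)}_0$ is $(N_n,s_n)$-regular for each $n$, then $m^{(n)}_{N_n}$ converges in law. The limit is carried by the states of slope $s$, and depends only on $\nu$ and $s$.
\end{theorem}

\section{A local law}\label{local}

Let $m$ be a state, $z\in\HH$ and $\eta=\im z$. From \eqref{state},
\begin{equation}\label{ward}
\sum_j\frac1{|z-x_j|^2}=\frac{|\im m(z)|}{\eta},\qquad|m'(z)|\leq\frac{|m(z)|}\eta,\qquad|m''(z)|\leq\frac{2|m(z)|}{\eta^2}.
\end{equation}
The same holds for $G$, with weights in the sum, so $|(G'/G)'|\leq3/\eta^2$. If $m(z)$ lies in a compact subset of $\HH^-$, Harnack's inequality keeps $m$ in another such set on the disc $|z'-z|\leq\eta/2$. On this disc $m$ is then $C/\eta$-Lipschitz.

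Assume that $m(z)$ lies in such a compact set. By the Marcinkiewicz--Zygmund inequality and \eqref{ward}, for $|a_j|\leq1$ and $k\geq1$,
\begin{equation}\label{mz}
\Big\|\sum_j\frac{(\gamma_j-1)a_j}{(z-x_j)^k}\Big\|_p=\cO(\eta^{1/2-k}).
\end{equation}
Put $Z=G/m-1$ and $Y=G'/G-m'/m=Z'/(1+Z)$. The variables $Z$ and $Z'$ are centered. Since $|Y|\leq2/\eta$, we have $|Y|\leq2|Z'|+4|Z|/\eta$. Hence
\begin{equation}\label{ZY}
\|Z\|_p=\cO(\eta^{-1/2}),\qquad\|Z'\|_p+\|Y\|_p=\cO(\eta^{-3/2}),\qquad Y=Z'-YZ .
\end{equation}

\begin{lemma}\label{char}
Fix $\delta\in(0,1)$ and a compact set $\mathcal S\subset\HH^-$. The following holds w.o.p.\ in $N$. For all $w\in\HH$ with $|w|\leq N^2$ and $m_0(w)\in\mathcal S$, and all $t$ such that $z=w-t/m_0(w)$ satisfies $\im z\geq N^\delta$,
$$|m_t(z)-m_0(w)|\leq N^{\delta/3}/\im z .$$
\end{lemma}

\begin{proof}
First fix $w$. Let $s_0=m_0(w)$ and $\eta_q=\im(w-q/s_0)$, and consider the times $q$ with $\eta_q\geq N^\delta/2$. Define $w_0=w$ and $w_{q+1}=w_q-1/m_q(w_q)$. Let $q_*$ be the first $q$ for which $|m_q(w_q)-s_0|>N^{\delta/4}/\eta_q$. For $q\leq q_*$,
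\begin{equation}\label{drift}
|w_q-(w-q/s_0)|\leq CN^{\delta/4}\log N,
\end{equation}
so $\im w_q$ is comparable to $\eta_q$. For $q<q_*$, Taylor's formula and \eqref{ward} give
$$m_{q+1}(w_{q+1})-m_q(w_q)=-\frac{m_q'}{m_q}(w_q)+\frac{G_q'}{G_q}(w_q)+\cO(\eta_q^{-2})=Y_q(w_q)+\cO(\eta_q^{-2}).$$
By \eqref{ZY}, this is a martingale increment of size $\cO(\eta_q^{-3/2})$ in $L^p$, plus a term of size $\cO(\eta_q^{-2})$ in $L^p$. Burkholder's inequality yields
$$\|m_{q\wedge q_*}(w_{q\wedge q_*})-s_0\|_p=\cO(1/\eta_q).$$
By Markov's inequality, w.o.p.\ the process is never stopped. Then \eqref{drift} and the Lipschitz bound give $|m_t(z)-s_0|\leq CN^{\delta/4}\log N/\im z$.

Now take a union bound over $w\in\mathbb Z+i\mathbb Z$, after enlarging $\mathcal S$. Moving $w$ by at most $1$ changes $m_0(w)$ by $\cO(1/\im w)$. It changes $z$ by $\cO(1)$, since $t=\cO(\im w)$. The lemma follows.
\end{proof}

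In the next statement, the probability does not depend on $N$. This is what will let us compare chains which have run for unrelated times.

\begin{proposition}\label{locallaw}
Fix $\delta\in(0,1)$. Let $K$ be an integer, $N\geq K^6$, and let $m_0$ be $(N,s)$-regular. Then w.o.p.\ in $K$,
\begin{equation}\label{LL}
|m_{N-r}(z)-s|\leq\frac{K^\delta}{\im z}\qquad\text{for }0\leq r\leq K,\quad|z|\leq K,\quad\im z\geq K^{2\delta}.
\end{equation}
\end{proposition}

\begin{proof}
We first show that w.o.p.\ in $N$,
\begin{equation}\label{onescale}
|m_{N-r}(z)-s|\leq\frac{N^{\delta/2}}{\im z}\qquad\text{for }0\leq r\leq N^{1/2},\quad|z|\leq N^{1/2},\quad\im z\geq N^\delta .
\end{equation}
Let $\Phi(w)=w-(N-r)/m_0(w)$. Regularity gives $\Phi(N/s)=\cO(N^{1/2})$ and $|\Phi'(N/s)|\geq\kappa/2$. By \eqref{ward}, $\Phi''=\cO(1/N)$ on a disc of radius $N/C$ around $N/s$. By Rouch\'e's theorem, each $z$ with $|z|\leq N^{1/2}$ equals $\Phi(w)$ for some $w=N/s+\cO(N^{1/2})$. For this $w$, $m_0(w)=s+\cO(N^{-1/2})$. So \eqref{onescale} follows from Lemma \ref{char}.

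Apply \eqref{onescale} with $\delta=1/100$, together with Cauchy's estimate. It shows that for $N^{1/9}\leq N'\leq N^{1/3}$, the state $m_{N-N'}$ is $(N',s)$-regular, w.o.p.\ in $N$. Let $N_j=(K^2)^{3^j}$, and let $j_*\geq1$ be the largest index with $N_{j_*}\leq N$. By the Markov property, we can pass from $N$ to $N_{j_*-1}$, then to $N_{j_*-2}$, and so on down to $N_0=K^2$. The probabilities of failure add up to $\cO(K^{-D})$. A last application of \eqref{onescale}, with $K^2$ in place of $N$, gives \eqref{LL}.
\end{proof}

\begin{corollary}\label{tight}
In the setting of Theorem \ref{th4}, the number of roots of $m^{(n)}_{N_n}$ in a fixed bounded interval has moments of all orders bounded uniformly in $n$. The laws of $m^{(n)}_{N_n}$ are tight. Every limit point is a state of slope $s$, and satisfies the bound in \eqref{LL} w.o.p.\ in $K$.
\end{corollary}

\begin{proof}
A state has at most $2K|m(iK)|$ roots in $[-K,K]$. For $m_N$ and $K\leq N^{1/6}$, this is $\cO(K)$ w.o.p.\ in $K$. For $K=N$ it is always $\cO(N)$, by Proposition \ref{basic} (i). This gives the moments.

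Tightness in the space of holomorphic functions follows from \eqref{LL} at $iK$ and Harnack's inequality. A limit point inherits \eqref{LL}, so it tends to $s$ at $i\infty$ by the Borel--Cantelli lemma. Its Herglotz representation thus has no linear term. Its measure is a vague limit of counting measures, so it is a state.
\end{proof}

\section{Proof of Theorem \ref{th4}}\label{coupling}

After a dilation we may assume $s=h-i\pi$. Put $\alpha=\im(1/s)>0$. Let $T$ be a large integer, and set
$$\varepsilon=10^{-3},\qquad M=T^{3\varepsilon},\qquad L=T^{15},\qquad J=\mathbb Z\cap[-e^hL,L].$$
In this section, w.o.p.\ refers to $T$. A state is \emph{flat} if
$$|m(z)-s|\leq T^\varepsilon/\im z\qquad\text{for }|z|\leq T^{16},\quad\im z\geq T^{2\varepsilon}.$$
Apply Proposition \ref{locallaw} with $K=T^{16}$ and $\delta=\varepsilon/17$. For $n$ large, depending on $T$, we get
\begin{equation}\label{allflat}
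\text{w.o.p., all the states }m^{(n)}_{N_n-r},\ 0\leq r\leq2T^2,\text{ are flat.}
\end{equation}
We will show that in $T$ steps a flat state is forgotten, except for one phase, and that this phase is nearly uniform.

\subsection{Reduction to a finite window}

\begin{lemma}\label{labels}
The roots of a flat state can be labelled in nondecreasing order so that $|x_j-j|\leq M/2$ for $j\in J$.
\end{lemma}

\begin{proof}
Let $\eta=T^{2\varepsilon}$ and $0<a\leq T^{31/2}$. By \eqref{ward}, each subinterval of $[-T^{16}/2,T^{16}/2]$ of length $\eta$ contains $\cO(\eta)$ roots. Deforming the path into three sides of a rectangle of height $a$, we get
$$-\frac1\pi\im\int_0^am(x+i\eta)\,dx=a+\cO(T^\varepsilon\log T).$$
The left side is $\sum_jH_j$, where $H_j$ is the harmonic measure of $[0,a]$ seen from $x_j+i\eta$. We have
$$|H_j-\mathbf 1_{[0,a]}(x_j)|\leq C\min\big(1,\eta/\operatorname{dist}(x_j,\{0,a\})\big).$$
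Over $|x_j|\leq T^{16}/2$, these errors add up to $\cO(\eta\log T)$. The other roots satisfy $H_j\leq C\eta a/x_j^2$, and contribute $\cO(\eta)$ by \eqref{ward} at $iT^{16}$. So $[0,a]$ contains $a+\cO(\eta\log T)$ roots. The same holds for $[-a,0]$.
\end{proof}

For any nondecreasing family $(x_j)_{j\in J}$ with $|x_j-j|\leq M$, let $\hat m(z)=\sum_{j\in J}1/(z-x_j)$. The window $J$ was chosen so that comparison with an integral gives
\begin{equation}\label{trunc}
\hat m(z)=s+\cO\Big(\frac M{\im z}+\frac{|z|}L\Big)\qquad\text{for }\im z\geq2M,\quad|z|\leq T^{14}.
\end{equation}
From now on, labels are propagated as in Proposition \ref{basic} (i). We couple chains by giving the same weight to the roots with the same label at the same time.

\begin{lemma}\label{locality}
Let $m$ be flat, labelled so that $|x_j-j|\leq M$ on $J$. Let $x_j(t)$ and $\hat x_j(t)$ be the roots of the coupled chains started from $m$ and $\hat m$. Then w.o.p., $|x_j(T)-\hat x_j(T)|\leq C/T$ for $|j|\leq T^{11}$.
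\end{lemma}

\begin{proof}
Let $R=T^{11}$. By interlacing, $x_j(t)$ and $\hat x_j(t)$ are within $2T$ of $j$ for $t\leq T$ and $|j|\leq3T^{12}$. Proposition \ref{basic} (i), \eqref{trunc} and \eqref{mz} show that w.o.p., for all $t<T$ and all integers $|k|\leq2T^{12}$,
$$G_t(z),\ \hat G_t(z)=s+\cO(T^{-3})\quad\text{at }z=k+iT^8\text{ and }z=k+iR,\qquad\sum_{|j-k|\leq T}\gamma_{t,j}\geq T .$$
We work on this event. Let $e_t$ be the maximum of $|x_j(t)-\hat x_j(t)|$ over $|j|\leq(T+1-t)R$, so $e_0=0$. It suffices to prove that $e_t\leq1$ implies $e_{t+1}\leq e_t+2\delta$, where $\delta=C_0T^{-2}$ and $C_0$ is a large constant.

Fix $|k|\leq(T-t)R$ and drop the index $t$. Write $G=G^{\rm near}+G^{\rm far}$, with $G^{\rm near}(z)=\sum_{|j-k|\leq R}\gamma_j/(z-x_j)$, and likewise for $\hat G$. The far roots are at distance at least $R/2$ from $k$. By \eqref{ward} for $G$ and $\hat G$ at $k+iR$, the far parts have derivative $\cO(1/R)$ on the disc $|z-k|\leq T^8$. At $k+iT^8$, the near parts differ by $\cO(T^{-8})$. Therefore
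\begin{equation}\label{far}
G^{\rm far}(y)-\hat G^{\rm far}(\hat y)=\cO(T^{-3})\qquad\text{for real }y,\hat y\text{ within }5T\text{ of }k .
\end{equation}

Suppose that the new roots satisfy $y_k>\hat y_k+e_t+2\delta$. Put $y=\hat y_k+e_t+2\delta$ and $\hat y=\hat y_k+\delta$. Then
$$x_k<y<y_k\leq x_{k+1},\qquad\hat x_k\leq\hat y_k<\hat y<\hat x_{k+1},$$
so $G(y)>0>\hat G(\hat y)$. For each near $j$, the numbers $y-x_j$ and $\hat y-\hat x_j$ have the same sign, and the first exceeds the second by at least $\delta$. Keeping only the terms with $|j-k|\leq T$,
$$G^{\rm near}(y)-\hat G^{\rm near}(\hat y)\leq-\delta\sum_{|j-k|\leq T}\frac{\gamma_j}{(y-x_j)(\hat y-\hat x_j)}\leq-\frac{\delta}{CT}.$$
For $C_0$ large, this and \eqref{far} give $G(y)<\hat G(\hat y)$, a contradiction. The two chains play symmetric roles, so the proof is complete.
\end{proof}

\subsection{Contraction}

Let $\xi_j(t)$ be the roots of the chain started from the polynomial $\prod_{j\in J}(z-j)$. For $0\leq t\leq T$, put
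$$z_t=iT^{1/8}+(T-t)/s,\qquad\eta_t=\im z_t=T^{1/8}+\alpha(T-t).$$

\begin{lemma}\label{contraction}
Let $(x_j)_{j\in J}$ be nondecreasing with $|x_j-j|\leq M$. Let $x_j(t)$ be the roots of the coupled chain started from $\prod_{j\in J}(z-x_j)$, and set
\begin{equation}\label{shift}
c=\frac1\pi\sum_{j\in J}\big(\arg(z_0-x_j)-\arg(z_0-j)\big).
\end{equation}
Then $|x_j(T)-\xi_j(T)|\leq M$ for all $j$, and
$$\E\max_{j:\,|\xi_j(T)|\leq T^{1/8}}|x_j(T)-\xi_j(T)-c|=\cO(T^{-1/20}).$$
\end{lemma}

\begin{proof}
For $0\leq\theta<1$, run the chain from the simple roots $(1-\theta)j+\theta x_j$. The roots at time $t$ are smooth in $\theta$, and continuous up to $\theta=1$. We fix $\theta$ and denote their derivatives by $u_j(t)$. All estimates will be uniform in $\theta$.

\medskip\noindent\emph{One step.} Let $x_j,u_j$ now denote the roots and their derivatives at time $t$, and $y_k,v_k$ those at time $t+1$. Differentiating $G(y_k)=0$ gives
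$$v_k=\sum_jQ_{kj}u_j,\qquad Q_{kj}=\frac{\omega_k\gamma_j}{(y_k-x_j)^2},\qquad\omega_k=-\frac1{G'(y_k)}>0 .$$
The matrix $Q$ is stochastic. Hence $|u_j(t)|\leq M$ at all times, which proves the first claim.

For $z\in\HH$ with $\eta=\im z$, let $p_z(x)=\eta/|z-x|^2=-\im(z-x)^{-1}$. Differentiating $\log(FG)$ with respect to $x_j$, we find
\begin{equation}\label{qj}
q_j:=\sum_kp_z(y_k)Q_{kj}=-\im\Big(\frac1{z-x_j}-\frac{\gamma_j}{G(z)(z-x_j)^2}\Big).
\end{equation}
Next, $1/G(z)$ equals a real affine function minus $\sum_k\omega_k/(z-y_k)$. Since $2p_z(y)^2=p_z(y)/\eta-\re(z-y)^{-2}$, this gives
\begin{equation}\label{rate}
\sum_k\omega_kp_z(y_k)^2=\frac12\Big(\frac{\im(1/G(z))}\eta-\re(1/G)'(z)\Big).
\end{equation}
Finally, $\eta|x-y|\leq|z-x||z-y|$ for real $x,y$, because the left side is twice the area of the triangle $xyz$. Thus
\begin{equation}\label{minor}
Q_{kj}\geq\omega_k\gamma_j\,p_z(x_j)\,p_z(y_k).
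\end{equation}

\medskip\noindent\emph{Good events.} Let $|\zeta-z_t|\leq\eta_t/2$ and $w=\zeta+t/s$. Then $\im w\geq T/C$, so $m_0(w)=s+\cO(M/T)$ by \eqref{trunc}, and $w-t/m_0(w)=\zeta+\cO(M)$. By Lemma \ref{char} and the Lipschitz bound, w.o.p.
$$|m_t(\zeta)-s|\leq CM/\eta_t\qquad\text{for }|\zeta-z_t|\leq\eta_t/2 .$$
Condition on the past at time $t$, and suppose that this holds. Take $z=z_{t+1}$ and $\eta=\eta_{t+1}$. By \eqref{mz}, the event $\mathcal B$ on which
$$|G(z)-s|+\eta|G'(z)|\leq CM\eta^{-1/2},\qquad\Big|\sum_j\frac{(\gamma_j-1)u_j}{(z-x_j)^2}\Big|\leq M^2\eta^{-3/2}$$
has overwhelming conditional probability. Note that $M\eta^{-1/2}\leq\eta^{-1/4}$. The sums considered below are bounded in $L^2$ by a fixed power of $T$, so exceptional events contribute $\cO(T^{-D})$ to their expectations.

Write $p_j=p_{z_t}(x_j)$. Since $z_t=z+1/s$, we have $p_z(x_j)=p_j(1+\cO(1/\eta))$, and \eqref{qj} gives
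\begin{equation}\label{qp}
q_j=p_j+\im\frac{\gamma_j/G(z)-1/s}{(z-x_j)^2}+\cO(p_j\eta^{-2}).
\end{equation}
As $\E\gamma_j=1$, the conditional expectation of $\mathbf 1_{\mathcal B}\,q_j$ is at most $p_j(1+C\eta^{-5/4})$.

\medskip\noindent\emph{The variance.} Let $V_t=\min_a\sum_jp_j(u_j-a)^2$, and let $a_t$ be the minimizer. Since $Q$ is stochastic,
$$V_{t+1}\leq\sum_kp_z(y_k)(v_k-a_t)^2=\sum_jq_j(u_j-a_t)^2-\sum_{k,j}p_z(y_k)Q_{kj}(u_j-v_k)^2 .$$
By \eqref{minor}, the last double sum is at least
$$\Big(\sum_k\omega_kp_z(y_k)^2\Big)\min_a\sum_j\gamma_jp_z(x_j)(u_j-a)^2 .$$
On $\mathcal B$, the first factor is $(\alpha+\cO(\eta^{-1/4}))/(2\eta)$ by \eqref{rate}. Up to a factor $1+\cO(1/\eta)$, the second one equals
$$\frac{\sum_{j<j'}\gamma_j\gamma_{j'}p_jp_{j'}(u_j-u_{j'})^2}{\sum_j\gamma_jp_j}.$$
The numerator has conditional mean $V_t\sum_jp_j$. On $\mathcal B$, both $\sum\gamma_jp_j$ and $\sum p_j$ are $\pi+\cO(\eta^{-1/4})$. Altogether, for $T$ large,
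$$\E V_{t+1}\leq\Big(1-\frac\alpha{3\eta_t}\Big)\E V_t+\cO(T^{-D}).$$
Since $V_0=\cO(M^2)$, we obtain
$$\E V_T=\cO\big(M^2(\eta_T/\eta_0)^{1/3}\big)=\cO(M^2T^{-7/24}).$$
If $|\xi_j(T)|\leq T^{1/8}$, the root with label $j$ has modulus at most $2T^{1/8}$ at time $T$, so $p_j\geq T^{-1/8}/5$. Hence, with the maximum taken over these labels,
$$\E\max_j|u_j(T)-a_T|=\cO(MT^{-1/12}).$$

\medskip\noindent\emph{The mean.} Let $f_t=\sum_jp_ju_j$, so that $f_{t+1}=\sum_jq_ju_j$. On $\mathcal B$, \eqref{qp} gives $f_{t+1}-f_t=\cO(M^2\eta^{-3/2})$. Since $a_T=f_T/\sum_jp_j$, we have w.o.p.
$$a_T=f_0/\pi+\cO(M^2T^{-1/16}).$$
Thus $\E\max_j|u_j(T)-f_0/\pi|=\cO(T^{-1/20})$. It remains to integrate over $\theta$. As $p_{z_0}(x)=\partial_x\arg(z_0-x)$, the integral of $f_0/\pi$ is $c$.
\end{proof}

Fix a Lipschitz function $\varphi\geq0$ with compact support, and let $\Psi(m)=\exp(-\sum_j\varphi(x_j))$. Let $\psi_T(c)$ be the expectation of $\Psi(m_T)$ for the chain started from the lattice state $h+\pi\cot\pi(z-c)$. This state is flat and $(T,s)$-regular. The function $\psi_T$ is $1$-periodic. The dynamics commutes with translations, so by Corollary \ref{tight}, $\psi_T$ is Lipschitz uniformly in $T$.

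\begin{proposition}\label{forget}
There is a number $c_T$, depending only on $T$ and $s$, such that for every flat initial state $m_0=F'/F$,
$$\E\,\Psi(m_T)=\psi_T\big(\pi^{-1}\arg F(z_0)-c_T\big)+\cO(T^{-1/100}).$$
\end{proposition}

\begin{proof}
Label the roots by Lemma \ref{labels}, and define $c$ by \eqref{shift}. By \eqref{trunc}, $\sum_jp_{z_0}(x_j)=\pi+\cO(M/T)$ along the interpolation, so $|c|\leq M$. For the same reason, for the lattice state with roots labelled $j+c$, the quantity \eqref{shift} is $c+\cO(M^2/T)$.

Apply Lemmas \ref{locality} and \ref{contraction} to both states, with the same weights. With probability $1-\cO(T^{-1/100})$, the two roots with label $j$ at time $T$ differ by at most $T^{-1/25}$ whenever $|\xi_j(T)|\leq T^{1/8}$. The other roots lie outside the support of $\varphi$. Indeed they are within $M+1$ of $\xi_j(T)$ if $|j|\leq T^{11}$, and far from $0$ by interlacing otherwise. For the lattice chain, the expected number of roots in a bounded interval is bounded, so
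$$\E\,\Psi(m_T)=\psi_T(c)+\cO(T^{-1/100}).$$

Now write $F=F^{\rm far}\prod_{j\in J}(z-x_j)$. The logarithmic derivative $m_0-\hat m_0$ of $F^{\rm far}$ is $\cO(T^{-7})$ at $iT^8$, by flatness and \eqref{trunc}. Its derivative is $\cO(1/L)$ on the disc $|z|\leq T^8$, by \eqref{ward} at $iL$. So it is $\cO(T^{-7})$ on this disc. As $F^{\rm far}(0)$ is real, $\arg F^{\rm far}(z_0)=\cO(T^{-6})$ modulo $\pi$. The proposition follows, with $c_T=\pi^{-1}\sum_{j\in J}\arg(z_0-j)$.
\end{proof}

\subsection{The phase}

\begin{lemma}\label{phase}
Write $m^{(n)}_t=F_t'/F_t$. For each integer $q\neq0$,
$$\limsup_{n\to\infty}\big|\E\exp\big(2iq\arg F_{N_n-T}(z_0)\big)\big|=\cO\big(T^{-q^2\sigma^2}+T^{-1/2}\big).$$
\end{lemma}

\begin{proof}
For $0\leq r\leq T^2$, let $\zeta_r=z_0+r/s$ and $\Theta_r=\arg F_{N_n-T-r}(\zeta_r)$. Condition on the past at time $N_n-T-r$, and suppose that the current state $m$ is flat, as allowed by \eqref{allflat}. Evaluate $m$ and $Z$ at $\zeta_{r-1}$, and put $\eta=\im\zeta_{r-1}$. Then $m-s=\cO(M/\eta)$ and $m'=\cO(M/\eta^2)$. Modulo $\pi$,
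$$\Theta_{r-1}-\Theta_r=\arg(1+Z)+\im(\log m-m/s)+\cO(M\eta^{-2})=\arg(1+Z)+\arg s+\cO(M^2\eta^{-2}),$$
because $s$ is a critical point of $m\mapsto\log m-m/s$. Moreover,
$$\E Z=0,\qquad\E Z^2=-\sigma^2\frac{m'}{m^2}=\cO(M\eta^{-2}),\qquad\E|Z|^2=\sigma^2\frac{|\im m|}{\eta|m|^2}=\frac{\sigma^2\alpha}\eta+\cO(M\eta^{-2}).$$
The function $\exp(2iq\arg(1+Z))$ is bounded, and smooth near $Z=0$. It therefore equals
$$1+2iq\im Z-iq\im(Z^2)-2q^2(\im Z)^2+\cO(|Z|^3),$$
whose mean is $1-q^2\sigma^2\alpha/\eta+\cO(\eta^{-3/2})$. Hence
$$|\E e^{2iq\Theta_{r-1}}|\leq\Big(1-\frac{q^2\sigma^2\alpha}\eta\Big)|\E e^{2iq\Theta_r}|+\cO(\eta^{-3/2}).$$
We conclude by iterating, since $\eta$ decreases by steps $\alpha$ from order $T^2$ to order $T$.
\end{proof}

We can now finish the proof of Theorem \ref{th4}. Apply Proposition \ref{forget} at time $N_n-T$, using \eqref{allflat}. The functions $\psi_T$ are uniformly Lipschitz, so their Fej\'er means approximate them uniformly in $T$. Lemma \ref{phase} then gives
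$$\lim_{T\to\infty}\ \limsup_{n\to\infty}\Big|\E\,\Psi(m^{(n)}_{N_n})-\int_0^1\psi_T(c)\,dc\Big|=0 .$$
The integral depends only on $T,\nu,s$ and $\varphi$. Hence $\E\,\Psi(m^{(n)}_{N_n})$ converges, to a limit depending only on $\nu,s$ and $\varphi$. These Laplace functionals determine the law of the roots of any limit point in Corollary \ref{tight}. A state of slope $s$ is determined by its roots, so the limit point is unique. We call it $\Pi_{\nu,s}$.\qed

\section{Proof of Theorems \ref{th1} and \ref{th2}}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $m_0$ have slope $s$. By Montel's theorem, $m_0(Nw)\to s$ locally uniformly on $\HH$. By Hurwitz's theorem, $w-1/m_0(Nw)$ has a zero $w_N\to1/s$. Put $s_N=1/w_N$. Then $m_0(N/s_N)=s_N$ and $Nm_0'(N/s_N)\to0$. So $m_0$ is $(N,s_N)$-regular for $N$ large, and Theorem \ref{th4} gives the convergence.

Invariance follows from Proposition \ref{basic} (ii), and uniqueness from dominated convergence. The translates of $m_0$ also have slope $s$, so $\Pi_{\nu,s}$ is translation invariant.

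The intensity is finite by Corollary \ref{tight}. By the ergodic theorem, the roots have almost surely an asymptotic density, whose mean is the intensity. This density is $\lim|\im m(i\eta)|/\pi=|\im s|/\pi$. Finally, for $k\geq2$, the roots of $\tilde m$ of multiplicity $k$ are exactly the roots of $m$ of multiplicity $k+1$. By invariance, all multiplicities $k\geq2$ have the same intensity, which must be zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The measure $\mu$ is not a point mass, since \eqref{bulk} would then have no solution. So $(w-x)^2$ does not have constant argument on its support. Using the imaginary part of \eqref{bulk},
$$\frac{\tau|S_\mu'(w)|}{|s|^2}<\frac\tau{|s|^2}\int\frac{d\mu(x)}{|w-x|^2}=\frac{\tau\im(1/s)}{\im w}=1 .$$
Let $S_n$ be the Stieltjes transform of the empirical measure of the roots of $P_{n,0}$. By Hurwitz's theorem, there are points $w_n\to w$ with $w_n-k_n/(nS_n(w_n))=E_n$. Put $s_n=S_n(w_n)$.

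The rescaled roots correspond to the state $m_0^{(n)}(z)=S_n(E_n+z/n)$. It satisfies $m_0^{(n)}(k_n/s_n)=s_n$, and
$$1+k_n\,(m_0^{(n)})'(k_n/s_n)/s_n^2\longrightarrow1+\tau S_\mu'(w)/s^2\neq0 .$$
So Theorem \ref{th4} applies. Proposition \ref{basic} (ii) gives the joint convergence of the next $\ell$ steps.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{memory}

Let $m$ have law $\Pi_{\nu,s}$, and put $\rho=|\im s|/\pi$. Let $s(z)$ be $s$ on $\HH$ and $\bar s$ on $\HH^-$, and set $d(z)=m(z)-s(z)$.

By Corollary \ref{tight}, the bound in \eqref{LL} holds w.o.p.\ in $K$. By \eqref{ward}, $|m(i\eta)|\leq(K/\eta)|m(iK)|$ for $K\geq\eta$, which controls the exceptional events. With translation invariance, we get for every $\delta>0$ and $p$,
\begin{equation}\label{Lp}
\|d(z)\|_p=\cO(|\im z|^{\delta-1})\qquad\text{for }|\im z|\geq1 .
\end{equation}
Also $\E d(z)=0$, since this function is holomorphic, translation invariant and tends to $0$ at $\pm i\infty$.

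If $R$ is a rational function with no real pole and $R(x)=\cO(x^{-2})$ at infinity, the residue theorem gives
\begin{equation}\label{riemann}
\sum_jR(x_j)=\rho\int_\R R(x)\,dx-\frac1{2\pi i}\oint R(z)\,d(z)\,dz ,
\end{equation}
where the contour surrounds the poles of $R$ and avoids $\R$.

\subsection{Large scale fluctuations}

Consider the stationary chain $(m_t)_{t\in\mathbb Z}$, and put $\alpha=\im(1/s)$. For $w\in\HH$, let $\zeta_r=Rw+r/s$, $0\leq r\leq R^2$. Then $\eta=\im\zeta_r$ is of order $R+r$. Fix a small $\delta>0$. W.o.p.\ in $R$, all the states $m_{-r}$ satisfy $|d(\zeta)|\leq R^\delta/\im\zeta$ in the region $|\zeta|\leq R^3$, $\im\zeta\geq R^{1/2}$. We multiply the increment at each step by the indicator of this property for the current state.

For $m=m_{-r-1}$, Cauchy's estimates give
$$m_{-r}(\zeta_r)-m(\zeta_{r+1})=m'\Big(\frac1m-\frac1s\Big)+Y+\cO(R^\delta\eta^{-3})=Z'-ZZ'+YZ^2+\cO(R^{2\delta}\eta^{-3}),$$
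with all functions evaluated at $\zeta_r$. By \eqref{ZY}, $\|YZ^2\|_2=\cO(\eta^{-5/2})$ and $\|ZZ'\|_2=\cO(\eta^{-2})$. The conditional mean of $ZZ'$ is $-\frac{\sigma^2}2(m'/m^2)'=\cO(R^\delta\eta^{-3})$. Summing over $r<R^2$, we see that $m_0(Rw)-s$ equals the martingale sum $\sum_rZ'_{-r-1}(\zeta_r)$, up to $\cO(R^{-3/2})$ in probability.

For non-real $a,b$, the conditional covariance is
$$\E[Z(a)Z(b)]=\sigma^2\,\frac{1/m(a)-1/m(b)}{a-b}.$$
Let $\zeta_r'$ correspond to a second point $w'$. Differentiating, we find that $\E[Z'(\zeta_r)Z'(\zeta_r')]=\cO(R^\delta\eta^{-4})$, and
$$\E[Z'(\zeta_r)\overline{Z'(\zeta'_r)}]=\frac{-4i\alpha\sigma^2}{(R(w-\overline{w'})+2i\alpha r)^3}+\cO(R^\delta\eta^{-4}).$$
Multiplied by $R^2$ and summed over $r$, these tend to $0$ and $-\sigma^2/(w-\overline{w'})^2$. The sum of the fourth moments of the increments $RZ'$ is $\cO(1/R)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives (i).

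\subsection{Recovering the moments}

Suppose that $\Xi_{\nu,s}=\Xi_{\nu',s}$. Then $\Pi_{\nu,s}=\Pi_{\nu',s}$ is invariant for both chains. Assume that the cumulants $\kappa_r,\kappa_r'$ of $\nu,\nu'$ first differ at order $k\geq2$. Fix $0<\delta<1/(2k+1)$. Let $z=i\eta$ with $\eta$ large, and
$$A(m)=\eta\re\big(s\,(m(z)-s)\big),\qquad0<\lambda\leq1 .$$
With $v_j=((z-x_j)^{-1},\eta(z-x_j)^{-2})\in\mathbb C^2$ and $X=(X_1,X_2)=\sum_j(\gamma_j-1)v_j$, one step gives
$$e^{i\lambda A(\tilde m)}=e^{i\lambda A(m)}f(X),\qquad f(X)=\exp\Big(i\lambda\re\frac{s\,(\eta m'(z)-X_2)}{m(z)+X_1}\Big).$$
W.o.p.\ in $\eta$, $|d|\leq\eta^{\delta-1}$ on the disc of center $z$ and radius $\eta/2$. Fix such a state. Then $|f|=1$, and $f$ has uniformly bounded derivatives near $0$. Also $\sum_j|v_j|^r=\cO(\eta^{1-r})$ for $r\geq2$.

Replace $f$ by its Taylor polynomial of degree $2k-1$. The error is $\cO(|X|^{2k})$, which has mean $\cO(\eta^{-k})$. Express the moments of $X$ through its cumulants $\kappa_r\sum_jv_j^{\otimes r}$, $r\geq2$. A product of cumulants can differ for $\nu$ and $\nu'$ only if it has a factor of order at least $k$. All such products are $\cO(\eta^{-k})$, except the cumulant of order $k$ alone. Hence
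$$\E_\nu f-\E_{\nu'}f=\frac{\kappa_k-\kappa_k'}{k!}\sum_j\partial_{v_j}^k f(0)+\cO(\eta^{-k}).$$

Replacing $f$ by $f_0(X)=\exp(-i\lambda\re(sX_2/(s+X_1)))$ changes the sum by $\cO(\eta^{\delta-k})$. We have $\partial^k_{v_j}f_0(0)=\eta^{-k}R_\lambda(x_j/\eta)$, where $R_\lambda(x)$ is a polynomial in $\lambda$ of degree $k$. Its coefficients are rational functions of $x$, with poles at $\pm i$ only, which are $\cO(x^{-2})$. By \eqref{riemann},
\begin{equation}\label{diff}
\E_\nu f-\E_{\nu'}f=\frac{\kappa_k-\kappa_k'}{k!}\,\rho\,\eta^{1-k}U(\lambda)+\cO(\eta^{\delta-k}),\qquad U(\lambda)=\int_\R R_\lambda(x)\,dx .
\end{equation}
With the substitution $x=\tan(\phi/2)$, the coefficient of $\lambda^k$ in $U$ is
$$(-i)^k\int_\R\Big(\frac{x^2-1}{(x^2+1)^2}\Big)^kdx=\Big(\frac i2\Big)^k\int_{-\pi}^\pi\cos^k\phi\,(1+\cos\phi)^{k-1}d\phi .$$
This is not zero: in the binomial expansion all the integrals are nonnegative, and at least one is positive. So $|U(\lambda)|\geq\lambda^k/C$ for small $\lambda$.

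Take $\lambda=\eta^{-2\delta}$. Then $\lambda A(m)=\cO(\eta^{-\delta})$ w.o.p., so $\E e^{i\lambda A(m)}\to1$. Invariance under both chains gives
$$\E\big[e^{i\lambda A(m)}(\E_\nu f-\E_{\nu'}f)\big]=0 .$$
With \eqref{diff}, this forces $\eta^{-2k\delta}=\cO(\eta^{\delta-1})$, contrary to the choice of $\delta$. This proves (ii).

\subsection{Identification of $\mathrm{Sine}_\beta$}

We use the following results of Najnudel and Vir\'ag \cite[Sections 3 and 6]{NV}. The $\mathrm{Sine}_\beta$ process almost surely has density $1/(2\pi)$, and its Stieltjes transform converges as a principal value. For every $h\in\R$ and i.i.d.\ Gamma weights of shape $\beta/2$, the solutions of $\sum\gamma_j/(x_j-z)=h$ form again a $\mathrm{Sine}_\beta$ process.

Dilate $\mathrm{Sine}_\beta$ to intensity $\rho$, and take $h=\re s$ in Proposition \ref{basic} (iii). We get a random state of slope $s$. After one step with $\nu=\Gamma_\beta$, it has the same slope and the same law of the roots, so its law is invariant. By Theorem \ref{th1}, $\Xi_{\Gamma_\beta,s}$ is $\mathrm{Sine}_\beta$ with intensity $\rho$.

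Conversely, if $\Xi_{\nu,s}$ is a dilation of $\mathrm{Sine}_\beta$, it equals $\Xi_{\Gamma_\beta,s}$. By (ii), $\nu$ has the moments of $\Gamma_\beta$, and these determine the law. This proves (iii), and the ``if'' part of (iv).

\subsection{Dependence on the slope}

Suppose that $\Xi_{\nu,h-i\pi}$ does not depend on $h$. Let $\Gamma$ be the Gamma law with the same mean and variance as $\nu$. By (iii), it has the same property.

Take $s=-i\pi$. For every real $h$, the state $h+m$ has the invariant law $\Pi_{\nu,h-i\pi}$. So for points $z_1,\dots,z_q$ with $|\im z_a|\geq1$,
$$\E\prod_{a=1}^q\Big(d(z_a)+\frac{G'(z_a)}{h+G(z_a)}\Big)=\E\prod_{a=1}^qd(z_a)=:M_q(z_1,\dots,z_q).$$
We have $|G'/(h+G)|\leq1$, and $G,G'$ have all moments. By dominated convergence, the left side can be expanded to any order in $1/h$ under the expectation. Thus $\E A_k^\nu=0$ for all $k\geq1$, where $A_k^\nu$ is the average over the weights of
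\begin{equation}\label{Ak}
[t^k]\ \prod_{a=1}^q\Big(d(z_a)+\frac{tG'(z_a)}{1+tG(z_a)}\Big).
\end{equation}
Here $[t^k]$ denotes the coefficient of $t^k$. The same identities hold for $\Gamma$. Let $\Delta_q$ be the difference between the functions $M_q$ for $\nu$ and for $\Gamma$, with $\Delta_0=0$.

\medskip\noindent\emph{Step 1: $\Delta_q=\cO(\eta^{-D})$ for every $D$.} In this step, bounds are uniform on the regions $|z_a|\leq C\eta$, $|\im z_a|\geq\eta/C$, for each fixed $C$. With subscripts denoting evaluation at $z_a$, we have
$$A_2^\nu=-\sum_a\Big(m_am_a'-\frac{\sigma^2}2m_a''\Big)\prod_{b\neq a}d_b+\sum_{a<b}\Big(m_a'm_b'+\sigma^2\partial_{z_a}\partial_{z_b}\frac{m_b-m_a}{z_a-z_b}\Big)\prod_{c\neq a,b}d_c .$$
This depends on $\nu$ only through $\sigma^2$. Insert $m=s(z)+d$. Then $\E A_2^\nu=0$ expresses $\sum_as(z_a)\partial_{z_a}M_q$ as a linear combination of four kinds of terms: first derivatives of $M_{q+1}$, second derivatives of $M_q$, divided differences of order three of $M_{q-1}$, and values of $M_{q-2}$ multiplied by $\cO(\eta^{-3})$. The $\Delta_q$ satisfy the same equations.

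Suppose that $\Delta_q=\cO(\eta^{-q-A})$ for all $q\geq1$. By \eqref{Lp}, this holds for $A=-1/2$. We show by induction on $q$ that it holds with $A+1$. By Cauchy's estimates, the terms of the first three kinds are $\cO(\eta^{-q-A-2})$. So are those of the last kind, by the induction hypothesis; they vanish for $q\leq2$. Now integrate along the ray $(z_a-rs(z_a))_a$, $r\geq0$, on which all the points move away from $\R$ and $\Delta_q\to0$. This gives $\Delta_q=\cO(\eta^{-q-A-1})$. Iterating in $A$ completes Step 1.

\medskip\noindent\emph{Step 2.} Suppose that the cumulants of $\nu$ and $\Gamma$ first differ at order $k\geq3$. The expression \eqref{Ak} is homogeneous of degree $k$ in $G,G'$. In the cumulant expansion of its average, only the cumulant of order $k$ distinguishes $\nu$ from $\Gamma$. The corresponding term is obtained by replacing $G(z)$ by $1/(z-x_j)$ and summing over $j$. Therefore
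$$A_k^\nu-A_k^\Gamma=(\kappa_k-\kappa_k^\Gamma)B,\qquad B=\sum_j\,[t^k]\prod_{a=1}^q\big(d(z_a)+u_t(z_a-x_j)\big),\qquad u_t(y)=\frac1{y+t}-\frac1y .$$
Choose $q\in\{2,3\}$ with the parity of $k$, and $z_1=\dots=z_{q-1}=i\eta$, $z_q=-i\eta$.

By \eqref{riemann}, $A_k^\Gamma$ is a polynomial in contour integrals of $d$, with coefficients bounded by a power of $\eta$. Its expectation vanishes under $\Pi_{\Gamma,s}$. By Step 1, it is $\cO(\eta^{-D})$ under $\Pi_{\nu,s}$. Since $\E A_k^\nu=0$, we get $\E B=\cO(\eta^{-D})$ for every $D$.

On the other hand, expand the product in $B$, and replace each sum over $j$ by an integral. By \eqref{riemann} and \eqref{Lp}, this changes $\E B$ by $\cO(\eta^{3\delta-k-q})$. The integrals with one factor $u_t$ vanish, as their poles lie in a single half-plane. For $q=3$, those with two factors are multiplied by $\E d(z_a)=0$. The only remaining term is computed by residues. With $y=2i\eta$, it is
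$$[t^k]\int_\R u_t(i\eta-x)^{q-1}u_t(-i\eta-x)\,dx=2\pi i\,[t^k]\Big(-\frac ty\Big)^{q-1}\Big(\frac1{(y-t)^{q-1}}-\frac1{(y+t)^{q-1}}\Big).$$
Since $k-q+1$ is odd and positive, this is a nonzero multiple of $\eta^{1-k-q}$. For $\delta<1/3$, it contradicts $\E B=\cO(\eta^{-D})$. So $\nu$ has all the moments of $\Gamma$, and $\nu=\Gamma$. This proves (iv).\qed

\end{document}
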